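# Simultaneous Conformal Survival Bands and the Price of Choosing the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal survival bands use right-censored calibration data to turn any survival model into a tool for flagging high- and low-risk patients. Their known false discovery guarantee is asymptotic, and it requires the time horizon and the error level to be fixed in advance. We construct bands whose realized false discovery proportion is controlled in finite samples, with high probability, at all horizons and all levels at once. The guarantee has no remainder if either the survival model or the censoring model is correct. Otherwise the remainder is bounded by a product of their errors. We also quantify the cost in power. Let $k$ be the effective sample size. To flag a fixed fraction of patients with correct models, our bands need a level that exceeds the oracle error rate by order $k^{-1/2}$ when the risk score has a bounded density, and by order $\sqrt{\log k/k}$ in general. A minimax lower bound shows that no simultaneously valid method can avoid this logarithm.

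## 1 Introduction

### 1.1 Background and Motivation

A survival model assigns a curve to each patient, and clinicians read these curves to decide who needs early intervention and who can be spared it. Sesia and Svetnik (2025a) proposed *conformal survival bands* to make such decisions reliable when the model is a black box. A patient is flagged as low-risk at horizon $t$ and level $\alpha$ if the lower band at $t$ is at least $1-\alpha$. Their main theorem says that the false discovery rate (FDR) of this rule is asymptotically at most $\alpha$, for each fixed pair $(t,\alpha)$.

A band, however, invites the reader to look along the time axis. If few patients qualify at three years and 90%, one will naturally try two years, or 85%. A pointwise theorem does not cover the rule chosen in this way. Sesia and Svetnik identify the asymptotic and pointwise nature of their guarantee as two limitations. They expect that removing them would make the method much more conservative, and they leave this trade-off as an open problem. We study that problem here.

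### 1.2 Preview of Our Contributions

Suppose there are $n$ calibration patients and $m$ test patients, and the censoring weights are at most $W$. The effective sample size is then $k=\min(m,n/W)$.

**Simultaneous validity.** We construct bands for which, with probability at least $1-\delta$, the false discovery proportion (FDP) satisfies
$$\mathrm{FDP}(t,\alpha)\le\alpha+\text{remainder}\qquad\text{for all }t\text{ and all }\alpha,$$
for both low- and high-risk screening (Theorem 2). The remainder is doubly robust. There is no density assumption and no restriction on $n$ or $m$. Finite-sample FDR control at a data-chosen horizon and level follows (Corollary 3).

**The cost in power.** Suppose the models are correct and the predicted survival probability has density at most $B$, where $B=\infty$ is allowed. To flag a fraction $\mu$ of the cohort, the level must exceed the oracle error rate by a margin of order
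$$\sqrt{\frac{\log\min(B/\mu,\ \mu k)}{\mu k}}.\tag{1}$$
Our bands attain this margin without knowing $B$ or $\mu$ (Theorem 4). No simultaneously valid method does better in the worst case (Theorem 6). Section 3 gives the range of parameters in which the two bounds match.

The construction rests on one observation: the positive and negative parts of the doubly robust pseudo-outcome are *unimodal in time*. They remain so after restricting to any interval of the risk score. This allows chaining over score intervals, however the model reorders patients over time.

### 1.3 Related Work

Conformal selection is due to Jin and Candès (2023a), who apply the Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg, 1995) to conformal p-values. Finite-sample extensions to known covariate shift appear in Jin and Candès (2023b) and Bai and Jin (2026). Lim (2026) shows that plain BH with weighted p-values can exceed its level, and bounds the excess. For censored data, the closest successor to the original bands is Sesia and Svetnik (2025b). It gives asymptotic doubly robust FDR control and high-probability bounds on a population event rate, both at one fixed horizon.

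Another line of work bounds the FDP along a whole rejection path (Katsevich and Ramdas, 2020; Meah et al., 2024). Gazin et al. (2024) do so for conformal p-values, and Song et al. (2026) for conformal selection. Zhu and Simeone (2026) allow a data-chosen level by using e-values. We borrow the idea of an FDP envelope from this literature. Its conformal results assume uncensored exchangeable data, one ranking of the test points, and one hypothesis for each. In our problem both the ranking and the hypotheses change with $t$.

Our pseudo-outcome and its bias formula are standard (Robins and Rotnitzky, 1992; Westling et al., 2024). The latter paper gives asymptotic time-uniform bands for population survival curves. The reduction of random monotone functions to empirical distribution functions, which we use in a localized form, also appears in Kleinberg et al. (2023). Our lower bound uses the second-moment method for mixtures (Ingster and Suslina, 2003). Cieślak and Czyżewski (2026) apply that method to the related task of auditing a menu of selective predictors. We know of no earlier FDP guarantee that is uniform over horizons for black-box survival models, and no earlier characterization of its cost.

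## 2 Methods

### 2.1 Problem Setup and Assumptions

Patient $i$ has covariates $X_i$, event time $T_i>0$ and censoring time $C_i>0$. For $i\in[n]$ we observe $X_i$, $\tilde T_i=\min(T_i,C_i)$ and $E_i=\mathbb 1\{T_i\le C_i\}$. For the test patients $n+1,\dots,n+m$ we observe only the covariates. Write
$$S(t\mid x)=\mathbb P(T>t\mid X=x),\qquad G(t\mid x)=\mathbb P(C\ge t\mid X=x).$$
Horizons range over $(0,\tau]$.

We are given a survival model $\hat S$ and a censoring model $\hat G$. We also use a survival function $Q$ for augmentation. The default is $Q=\hat S$, while $Q\equiv1$ gives plain inverse probability of censoring weighting (IPCW).

* **(A1)** The triples $(X_i,T_i,C_i)$, $i\in[n+m]$, are i.i.d. The functions $\hat S,\hat G,Q$ are fitted on independent data and treated as fixed.
* **(A2)** $T$ and $C$ are independent given $X$.
* **(A3)** The functions $\hat S,\hat G,Q$ are jointly measurable, take values in $[0,1]$, and are non-increasing in time. Moreover $\hat G(\tau\mid x)\ge1/W$, and $Q(\cdot\mid x)$ is right-continuous with $Q(0\mid x)=1$ and $Q(\tau\mid x)>0$.

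Assumption (A3) involves only fitted quantities and can be enforced by truncation. We take probability spaces to be complete, so that suprema over time are measurable. From now on,
$$k=\max\{2,\min(m,n/W)\}.$$

### 2.2 Preliminaries: Review of the Pointwise Guarantee

Sesia and Svetnik (2025a) apply BH to IPCW conformal p-values. Let $\Delta_N$ be the $L^2$ norm of $\hat G(T\mid X)-G(T\mid X)$, up to the convention for ties, where $N$ is the training sample size. They assume that $\Delta_N\to0$ and that the scores have densities bounded above and below.

For fixed $(t,\alpha)$, they prove $\limsup\mathrm{FDR}\le\alpha$ if $m$ is fixed or $m^2\epsilon_n\to0$. Here $\epsilon_n$ is of order $\sqrt{\log n/n}+\Delta_N$, so the cohort must satisfy $m=o(n^{1/4})$.

A distribution-free uniform law of large numbers cannot make this result simultaneous, because the sets $\{x:\hat S(t\mid x)\ge\lambda\}$ can be arbitrary. Given any sets $A_1,\dots,A_K$, the survival curves
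$$\hat S(t\mid x)=1-\frac{2t-\mathbb 1\{x\in A_t\}}{2K+1},\qquad t\in[K],$$
have all of them as level sets. In this example the sets differ only at resolution $1/K$ in the score. Our method therefore charges a penalty that grows with the resolution used.

### 2.3 Scores and Pseudo-Outcomes under Right-Censoring

Give each patient an independent $\xi\sim\mathrm{Unif}(0,1)$ to break ties, and put
$$\tilde S_t=(1-1/k)\,\hat S(t\mid X)+\xi/k.$$
Suppressing the conditioning on $X$, define the augmented IPCW pseudo-outcome
$$\phi_t=Q(t)\left\{1+\int_{(0,t\wedge\tilde T]}\frac{d(1/Q)(u)}{\hat G(u)}-\frac{E\,\mathbb 1\{\tilde T\le t\}}{Q(\tilde T)\hat G(\tilde T)}\right\}.\tag{2}$$
We treat the two screening tasks with common notation.

| Task | Null indicator $H_t$ | Score $Z_t$ | Pseudo-outcome $Y_t$ |
|---|---|---|---|
| Low-risk | $\mathbb 1\{T\le t\}$ | $\tilde S_t$ | $1-\phi_t$ |
| High-risk | $\mathbb 1\{T>t\}$ | $1-\tilde S_t$ | $\phi_t$ |

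The effect of model error is measured by
$$b_t(x)=Q(t\mid x)\int_{(0,t]}\left(\frac{G(u\mid x)}{\hat G(u\mid x)}-1\right)d\!\left(\frac SQ\right)(u\mid x).\tag{3}$$
It vanishes if $\hat G=G$ or $Q=S$. In terms of the cumulative hazards $\Lambda_Q$ and $\Lambda_S$,
$$|b_t|\le\int_{(0,t]}|G/\hat G-1|\,|d\Lambda_Q-d\Lambda_S|.$$

Let $\|b_t\|_p$ be the $L^p$ norm of $b_t(X)$. Let $\kappa=\max\{1,\sup_{u\le\tau,x}G/\hat G\}$, so that $\kappa\le W$. Call a function $g$ *unimodal* if $g(t_2)\ge\min\{g(t_1),g(t_3)\}$ whenever $t_1<t_2<t_3$.

**Proposition 1.** *Under (A1)–(A3), for both tasks:*

*(i) $\mathbb E[H_t-Y_t\mid X]=\pm b_t(X)$, with the plus sign for low-risk screening.*

*(ii) $\mathbb E[\,|Y_t|\mid X]\le4\kappa$.*

*(iii) The positive and negative parts $t\mapsto Y_t^\pm$ are unimodal and take values in $[0,W]$.*

All proofs are in Appendix A.

### 2.4 Simultaneous Bands for Screening High- or Low-Risk Patients

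Fix a task and $\delta\in(0,1)$. For an interval $I$ of scores, let
$$\hat\theta^\pm(t,I)=\frac1n\sum_{i=1}^n\mathbb 1\{Z_{i,t}\in I\}\,Y_{i,t}^\pm,\qquad \hat r(t,I)=\frac1m\sum_{j=1}^m\mathbb 1\{Z_{n+j,t}\in I\},$$
and $\hat\theta=\hat\theta^+-\hat\theta^-$. We abbreviate the argument $(t,[\lambda,1))$ to $(t,\lambda)$. The ratio $\hat\theta(t,\lambda)/\hat r(t,\lambda)$ estimates the FDP among test patients with score at least $\lambda$. We add a penalty to its numerator.

Let $\ell_{\max}=\lceil2\log_2k\rceil$. For $1\le\ell\le\ell_{\max}$, the *blocks of depth $\ell$* are the intervals
$$[a2^{-\ell},1)\quad\text{and}\quad[a2^{-\ell},(a+1)2^{-\ell}),\qquad a=0,\dots,2^\ell-1.$$
Set
$$s_\ell=\log\frac{20000\,W8^\ell}{\delta},\qquad e_\ell(p,u)=\sqrt{2pus_\ell}+2\sqrt{2^{-\ell}us_\ell}+4us_\ell.$$
A block $I$ of depth $\ell$ has cost
$$e_\ell\big(\hat\theta^+(t,I),W/n\big)+e_\ell\big(\hat\theta^-(t,I),W/n\big)+e_\ell\big(\hat r(t,I),1/m\big).\tag{4}$$

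Let $\mathcal G$ be the set of multiples of $2^{-\ell_{\max}}$ in $[0,1)$. For $\lambda\in\mathcal G$, the penalty $D(t,\lambda)$ is the smallest total cost of a partition of $[\lambda,1)$ into blocks, which may have different depths. The analogue of a BH-adjusted p-value is
$$q_j(t)=1\wedge\min_{\lambda\in\mathcal G,\ \lambda\le Z_{n+j,t}}\frac{\max\{\hat\theta(t,\lambda),0\}+D(t,\lambda)}{\hat r(t,\lambda)}.\tag{5}$$

> **Algorithm 1: Simultaneous survival bands**
>
> *Input:* calibration data, test covariates, models $\hat S,\hat G,Q$, and $\delta$.
>
> 1. Draw the tie-breakers $\xi_1,\dots,\xi_{n+m}$ once.
> 2. At any requested horizon $t$, compute the scores, pseudo-outcomes and block costs (4) for each task.
> 3. Compute $D(t,\cdot)$ by a shortest-path recursion over the $O(k^2)$ blocks.
> 4. Compute $q_j^{\rm lo}(t)$ and $q_j^{\rm hi}(t)$ from (5).
>
> *Output:* $\hat L_j(t)=1-q_j^{\rm lo}(t)$ and $\hat U_j(t)=q_j^{\rm hi}(t)$.

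The bands are read as in Sesia and Svetnik (2025a). Patient $j$ is flagged as low-risk if $\hat L_j(t)\ge1-\alpha$, and as high-risk if $\hat U_j(t)\le\alpha$. The two endpoints describe different flagged groups and need not be ordered. For either task, write
$$\mathcal F(t,\alpha)=\{j:q_j(t)\le\alpha\},\qquad \mathrm{FDP}(t,\alpha)=\frac{\sum_{j\in\mathcal F(t,\alpha)}H_{n+j,t}}{|\mathcal F(t,\alpha)|\vee1}.$$

### 2.5 Theoretical Guarantees for Simultaneous Bands

**Theorem 2 (Simultaneous validity).** *Assume (A1)–(A3) and let $n,m\ge1$. With probability at least $1-\delta$, for both tasks, all $t\in(0,\tau]$, all $\alpha\in(0,1)$ and all $p\in[1,\infty]$,*
$$\mathrm{FDP}(t,\alpha)\le\alpha+2\|b_t\|_p\left(\frac{m}{|\mathcal F(t,\alpha)|\vee1}\right)^{1/p}.$$
*In particular, if $\hat G=G$ or $Q=S$, then*
$$\mathbb P\big[\mathrm{FDP}(t,\alpha)\le\alpha\text{ for both tasks and all }t,\alpha\big]\ge1-\delta.$$

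**Corollary 3 (FDR after choosing the horizon).** *Let $\bar b=\sup_{t\le\tau}\min(\|b_t\|_\infty,\,m\|b_t\|_1)$. For every $\alpha\in(\delta,1)$,*
$$\mathbb E\Big[\sup_{t\le\tau}\mathrm{FDP}(t,\alpha-\delta)\Big]\le\alpha+2\bar b.$$
*For arbitrary data-dependent $\hat t\in(0,\tau]$ and $\hat\alpha\in(\delta,1)$,*
$$\mathbb E\big[\mathrm{FDP}(\hat t,\hat\alpha-\delta)\big]\le\mathbb E[\hat\alpha]+2\bar b.$$

To compare with Section 2.2, take $Q\equiv1$. Then (3) gives $\|b_t\|_1\le W\Delta_N$. The excess FDR is thus at most $2Wm\Delta_N$, in place of a term of order $m^2(\sqrt{\log n/n}+\Delta_N)$, and the supremum over horizons is inside the expectation. When a constant fraction of the cohort is flagged, Theorem 2 removes the factor $m$ as well. With $Q=\hat S$ the remainder is of second order.

We now turn to power. For $\mu\in(0,1]$, choose $\lambda_\mu\in[0,1)$ with $\mathbb P(Z_t\ge\lambda_\mu)=\mu$. Define
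$$\rho(t,\mu)=\mathbb P(H_t=1\mid Z_t\ge\lambda_\mu),\qquad \rho^*(t,\mu)=\inf_{0\le a\le1,\ \mathbb Ea(X)=\mu}\frac{\mathbb E[a(X)H_t]}{\mu}.$$
The first is the error rate of the top $\mu$-fraction under the model's ranking. The second is the smallest error rate of any rule that selects that fraction. Let $B_t\in[1,\infty]$ be the essential supremum of the density of $\hat S(t\mid X)$, with $B_t=\infty$ if there is no density.

**Theorem 4 (Power).** *Assume (A1)–(A3), and let*
$$\varepsilon(t,\mu)=\sqrt{\frac{\kappa}{\mu k}\log\frac{3W\min(B_t,k)}{\mu\delta}}.$$
*There is a universal constant $C$ such that the following holds on the same event as Theorem 2, for both tasks and all $t,\mu,p$. If*
$$\rho(t,\mu)+C\varepsilon(t,\mu)+2\|b_t\|_p\,\mu^{-1/p}\le\alpha<1,$$
*then $|\mathcal F(t,\alpha)|\ge\mu m$, and $\mathcal F(t,\alpha)$ contains every $j$ with $Z_{n+j,t}\ge\lambda_\mu$. Moreover,*
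$$\rho(t,\mu)\le\rho^*(t,\mu)+2\|\hat S(t\mid\cdot)-S(t\mid\cdot)\|_\infty+2/k.$$

For fixed $\mu,W,\delta$ and a bounded density, the margin $C\varepsilon$ is $O(k^{-1/2})$. Simultaneous validity is then available at the parametric rate.

### 2.6 Extension: Small Cohorts

When $m$ is small, the third term in (4) is large. It can be dropped if the horizon and level are chosen from the calibration data alone, and control in expectation suffices. This follows the calibration-conditional approach of Bates et al. (2023).

In this subsection only, set $k=\max(2,n/W)$. Define $D^{\rm cal}$ like $D$, but without the third term in (4), and put
$$p_j(t)=1\wedge\min_{\lambda\in\mathcal G,\ \lambda\le Z_{n+j,t}}\big[\max\{\hat\theta(t,\lambda),0\}+D^{\rm cal}(t,\lambda)\big].$$
The oracle p-value $p_j^*(t)$ is the function $z\mapsto\mathbb P(Z_t\ge z,H_t=1)$ evaluated at $Z_{n+j,t}$. Let $\mathcal D_{\rm cal}$ denote the calibration data together with their tie-breakers.

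**Proposition 5.** *Assume (A1)–(A3). With probability at least $1-\delta$ over $\mathcal D_{\rm cal}$, the following holds for all $m,t,\alpha$. BH at level $\alpha$, applied to $p_1(t),\dots,p_m(t)$, satisfies*
$$\mathbb E[\mathrm{FDP}\mid\mathcal D_{\rm cal}]\le\alpha+\min(\|b_t\|_\infty,\,m\|b_t\|_1).$$
*Moreover, $|p_j(t)-p_j^*(t)|\le\|b_t\|_1+C\sqrt{\kappa\log(Wk/\delta)/k}$ for a universal constant $C$.*

## 3 The Price of Simultaneous Validity

The next result applies to every screening method. The method may be randomized, may select any subset of patients, and may know both the covariate and the censoring distributions.

**Theorem 6 (Lower bound).** *There is a universal constant $M_0$ with the following property. Let $W\ge1$, $B\in[4,\infty]$ and $\mu\in(0,1/4]$, and suppose*
$$M:=\min(B/\mu,\ \mu k)\ge M_0.$$
*Then there exist an integer $\tau=K$, a covariate distribution, a censoring distribution with $G\ge1/W$ on $(0,\tau]$, and a model $\hat S$ with $B_t\le B$ for all $t\in[1,K]$, such that the following holds.*

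*Let $\mathcal P$ be the set of laws that satisfy (A2) and have these covariate and censoring distributions. Let $P_0\in\mathcal P$ be the law with $S=\hat S$. With $\rho^*$ computed under $P_0$, put*
$$\alpha_t=\rho^*(t,\mu)+\frac1{300}\sqrt{\frac{\log M}{\mu k}}.$$
*Suppose a method outputs low-risk sets $\mathcal F_1,\dots,\mathcal F_K$, with false discovery proportions $\mathrm{FDP}_t$, such that*
$$P\big[\mathrm{FDP}_t>\alpha_t\text{ for some }t\in[K]\big]\le1/4\qquad\text{for all }P\in\mathcal P.$$
*Then $P_0\big[|\mathcal F_t|\ge\mu m\big]<1/2$ for some $t\in[K]$.*

With $\hat G=G$, our bands are valid throughout $\mathcal P$. Fix $\delta\le1/4$ and any $a>0$. If $\mu\ge k^{-1+a}$ and $W\le M$, the logarithm in Theorem 4 is at most a constant multiple of $\log M$. In this range, Theorems 4 and 6 show that (1) is the minimax margin, up to constants depending only on $a$ and $\delta$. For fixed $\mu\le1/4$ and $W$, and unrestricted models, that margin has order $\sqrt{\log k/k}$.

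This logarithm comes from the freedom to choose the horizon. Suppose only one horizon matters in the setting of Theorem 6. One may then rank patients by the probability integral transform of $\hat S(t\mid X)$, held constant in time. This score has $B_t=1$, and tie-breaking changes its error rate by at most $2/(\mu k)$. For fixed $\mu,W,\delta$, Theorem 4 then gives a margin $O(k^{-1/2})$, while validity still holds with high probability at all levels.

## 4 Discussion

Survival bands can be calibrated so that they may be read at any horizon and any level after seeing the data. The cost depends on how tightly the model packs its predictions. With a bounded score density the parametric rate is retained. In the worst case a factor $\sqrt{\log k}$ is necessary and sufficient.

Our results are theoretical, and we report no experiments. The constants in (4) are explicit but not optimized, and the bands will be conservative with only a few hundred patients. When both models are wrong, the remainder in Theorem 2 depends on their unknown errors. The upper and lower bounds can differ by a logarithmic factor when $\mu k$ is smaller than every power of $k$, or when $W$ is very large. The most useful next step would be to find the sharp constant in (1), together with a resampling method that attains it.

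## Appendix A Mathematical Proofs

### A.1 Proof of Proposition 1

**Step 1: Moments.** Condition on $X$. By (A2),
$$\mathbb P(\tilde T\ge u)=S(u-)G(u),\qquad \mathbb P(\tilde T\in du,\,E=1)=-G(u)\,dS(u).$$
Integration by parts gives $d(S/Q)=S(u-)\,d(1/Q)+dS/Q(u)$. Hence
$$\mathbb E\phi_t=Q(t)\Big\{1+\int_{(0,t]}\frac G{\hat G}\,d(S/Q)\Big\},\qquad S(t)=Q(t)\Big\{1+\int_{(0,t]}d(S/Q)\Big\}.$$
Subtracting gives $\mathbb E\phi_t-S(t)=b_t$, which is (i). The hazard bound after (3) follows from $d(S/Q)=\{S(u-)/Q(u)\}(d\Lambda_Q-d\Lambda_S)$ and $Q(t)\le Q(u)$.

The three terms of (2), including the factor $Q(t)$, have absolute means at most $1$, $\kappa Q(t)\{1/Q(t)-1\}$ and $\kappa$. Thus $\mathbb E|\phi_t|\le3\kappa$, which gives (ii).

**Step 2: Path shape.** Let
$$\psi_t=Q(t)\Big\{1+\int_{(0,t]}\frac{d(1/Q)}{\hat G}\Big\}.$$
We have $1/Q(t)=1+\int_{(0,t]}d(1/Q)$, and $1\le1/\hat G(u)\le1/\hat G(t)$ for $u\le t$. Therefore $1\le\psi_t\le1/\hat G(t)$. For $s<u\le t$ it follows that $1/\hat G(u)\ge\psi_s$, so
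$$\psi_t\ge Q(t)\Big\{\frac{\psi_s}{Q(s)}+\psi_s\Big(\frac1{Q(t)}-\frac1{Q(s)}\Big)\Big\}=\psi_s.$$

On $t<\tilde T$ we have $\phi_t=\psi_t$, which is non-decreasing with values in $[1,W]$. On $t\ge\tilde T$,
$$\phi_t=\frac{Q(t)}{Q(\tilde T)}\Big\{\psi_{\tilde T}-\frac E{\hat G(\tilde T)}\Big\}.$$
If $E=0$, this is non-increasing with values in $[0,W]$. If $E=1$, it is non-decreasing with values in $[1-W,0]$.

Consequently, $\phi^+$ and $(\phi-1)^+$ are non-decreasing before $\tilde T$ and non-increasing from $\tilde T$ on. The functions $\phi^-$ and $(1-\phi)^+$ vanish before $\tilde T$ and are monotone from $\tilde T$ on. All four are unimodal and bounded by $W$, which proves (iii). ∎

### A.2 Proofs of Theorem 2 and Corollary 3

**Step 1: A uniform event.** Define the unobserved quantity
$$\hat v(t,I)=\frac1m\sum_{j=1}^m\mathbb 1\{Z_{n+j,t}\in I\}\,H_{n+j,t}.$$
Let $\theta^\pm,\theta,r,v$ be the means of $\hat\theta^\pm,\hat\theta,\hat r,\hat v$.

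The score is monotone in $t$, so $\{t:Z_t\in I\}$ is an interval. A nonnegative unimodal function remains unimodal when multiplied by the indicator of an interval. By Proposition 1(iii) and the monotonicity of $H_t$, each of $\hat\theta^+,\hat\theta^-,\hat r,\hat v$ is therefore an average of i.i.d. unimodal paths.

Let $\mathcal E$ be the event that
$$|\hat p-p|\le e_\ell(\hat p\wedge p,\,u)\tag{6}$$
for both tasks, all $t$, all blocks $I$ of every depth $\ell$, and each of these four averages $\hat p$ with mean $p$. Here $u=W/n$ for $\hat\theta^\pm$, and $u=1/m$ for $\hat r$ and $\hat v$.

Apply Lemma 8 with $\nu=2^{-\ell}$ and $s=s_\ell$. There are at most $2^{\ell+1}$ blocks of depth $\ell$, so
$$\mathbb P(\mathcal E^c)\le\sum_{\ell\ge1}2\cdot4\cdot2^{\ell+1}\cdot1170\,W2^\ell e^{-s_\ell}\le\delta\sum_{\ell\ge1}2^{-\ell}=\delta.$$

**Step 2: Summing over blocks.** Put $\beta=v-\theta$. Proposition 1(i) and Hölder's inequality give
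$$|\beta(t,\lambda)|=\big|\mathbb E[\mathbb 1\{Z_t\ge\lambda\}\,b_t(X)]\big|\le\|b_t\|_p\,r(t,\lambda)^{1-1/p}.\tag{7}$$
All the averages and their means are additive in $I$, and $\hat v\le\hat r$. Sum (6) over the partition that defines $D(t,\lambda)$. On $\mathcal E$, for all $t$ and all $\lambda\in\mathcal G$, we obtain
$$\hat v\le\hat\theta+D+\beta,\qquad|\hat r-r|\le D,\qquad|\hat\theta-\theta|\le D.\tag{8}$$

**Step 3: The flagged set.** Suppose $\mathcal F(t,\alpha)$ is nonempty. By (5), it equals $\{j:Z_{n+j,t}\ge\hat\lambda\}$, where $\hat\lambda$ is the smallest point of $\mathcal G$ satisfying
$$\max(\hat\theta,0)+D\le\alpha\hat r.\tag{9}$$
At $\hat\lambda$ we have $D\le\hat r$, so $r\le2\hat r$ by (8). Combining (7)–(9) gives
$$\mathrm{FDP}(t,\alpha)=\hat v/\hat r\le\alpha+2\|b_t\|_p\,\hat r^{-1/p}.$$
Since $\hat r=|\mathcal F(t,\alpha)|/m$, this proves Theorem 2.

Taking $p=1$ and $p=\infty$ shows that $\mathrm{FDP}(t,\alpha-\delta)\le\alpha-\delta+2\bar b+\mathbb 1_{\mathcal E^c}$ for all $t$ and $\alpha$ at once. Corollary 3 follows by taking expectations. ∎

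### A.3 Proof of Theorem 4

Work on $\mathcal E$ and fix $t$ and $\mu$. Write $\varepsilon^2=\kappa s/(\mu k)$, where $s\ge1$ is the logarithm in the statement. The symbol $\lesssim$ hides universal constants.

The first claim is vacuous if $C\varepsilon\ge1$. By enlarging $C$, we may therefore assume that $\varepsilon$ is below any given universal constant. Then $\max(W/n,1/m)=1/k$ and $\mu\varepsilon\ge\mu\varepsilon^2\ge1/k$.

The score $Z_t$ has density at most $\bar B=\min(2B_t,k)$, and $\bar B\ge2$. Let $\ell_0$ and $\ell_1$ be the smallest integers with
$$\bar B2^{-\ell_0}\le\mu,\qquad\bar B2^{-\ell_1}\le\mu\varepsilon.$$
Then $1\le\ell_0\le\ell_1\le\ell_{\max}$ and $\ell_1-\ell_0\le1+\log_2(1/\varepsilon)$.

**Step 1: Bounding the penalty.** Let $\lambda\in[0,1)$ be a multiple of $2^{-\ell_1}$ with $r(t,\lambda)\le2\mu$. For $0\le i\le\ell_1-\ell_0$, let $\lambda^{(i)}$ be $\lambda$ rounded up to a multiple of $2^{-(\ell_0+i)}$. The intervals
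$$I_0=[\lambda^{(0)},1),\qquad I_i=[\lambda^{(i)},\lambda^{(i-1)})\quad(i\ge1)$$
partition $[\lambda,1)$. Each $I_i$ is empty or is a block of depth $\ell=\ell_0+i$. By the density bound and Proposition 1(ii),
$$r(t,I_i)\le2\mu2^{-i},\qquad\theta^\pm(t,I_i)\le8\kappa\mu2^{-i},\qquad2^{-\ell}\le\mu2^{-i},\qquad s_\ell\lesssim(1+i)s.$$

Inequality (6) implies $\hat p\lesssim p+2^{-\ell}+us_\ell$, and hence
$$e_\ell(\hat p,u)\lesssim\sqrt{(p+2^{-\ell})us_\ell}+us_\ell.\tag{10}$$
The cost of $I_i$ is thus at most a constant times $\mu\varepsilon\sqrt{(1+i)2^{-i}}+\mu\varepsilon^2(1+i)$. Sum over $i$, and note that $\varepsilon\{2+\log_2(1/\varepsilon)\}^2$ is bounded on $(0,1]$. For a universal $C_1\ge1$, this gives
$$D(t,\lambda)\le C_1\mu\varepsilon.\tag{11}$$

**Step 2: A threshold that passes.** If $\mu(1+C_1\varepsilon)\ge1$, take $\lambda=0$. Otherwise, take the largest multiple $\lambda$ of $2^{-\ell_1}$ with $r(t,\lambda)\ge\mu(1+C_1\varepsilon)$. In both cases $\lambda\le\lambda_\mu$, and
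$$r(t,\lambda)\le\mu\{1+(C_1+1)\varepsilon\}\le2\mu.$$
So (11) applies. Also $\hat r(t,\lambda)\ge\mu$: in the first case $\hat r=1$, and in the second case this follows from (8) and (11).

Enlarging a set raises its null mass by at most the added mass. Hence $v(t,\lambda)\le\mu\rho+(C_1+1)\mu\varepsilon$. By (7), (8) and (11),
$$\max(\hat\theta,0)+D\le v+|\beta|+2D\le\mu\big\{\rho+(3C_1+1)\varepsilon+2\|b_t\|_p\,\mu^{-1/p}\big\}\le\alpha\hat r,$$
provided $C\ge3C_1+1$. Thus $\lambda$ satisfies (9), and every test patient with score at least $\lambda$ is flagged. This proves the first claim.

**Step 3: Comparison with the oracle.** Put $\eta=\|\hat S(t\mid\cdot)-S(t\mid\cdot)\|_\infty+1/k$. For both tasks, $|1-Z_t-\mathbb E[H_t\mid X]|\le\eta$. Among all rules of mass $\mu$, the rule $\mathbb 1\{Z_t\ge\lambda_\mu\}$ minimizes the average of $1-Z_t$ over the selected patients. Therefore $\rho\le\rho^*+2\eta$. ∎

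### A.4 Proof of Proposition 5

Condition on calibration data for which (6) holds for $\hat\theta^\pm$. This has probability at least $1-\delta$, and it implies $|\hat\theta-\theta|\le D^{\rm cal}$.

For $a<1$, the event $\{p_j(t)\le a\}$ is either empty or of the form $\{Z_{n+j,t}\ge\lambda\}$ with $\theta(t,\lambda)\le a$. By Proposition 1(i),
$$\mathbb E\big[\{H_{n+j,t}\mp b_t(X_{n+j})\}\,\mathbb 1\{p_j(t)\le a\}\big]\le a.$$

Let $R_j$ be the number of BH rejections when $p_j(t)$ is replaced by zero. It is independent of patient $n+j$. BH rejects $j$ exactly when $p_j(t)\le\alpha R_j/m$, and in that case it makes $R_j$ rejections. Apply the last display with $a=\alpha R_j/m$, divide by $R_j$, and sum over $j$. The conditional FDR is then at most $\alpha$ plus the expected average of $|b_t(X_{n+j})|$ over the rejected patients. That average is at most $\|b_t\|_\infty$, and also at most $\sum_j|b_t(X_{n+j})|$. This proves the first claim.

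For the second claim, $\hat\theta+D^{\rm cal}\ge\theta\ge v-\|b_t\|_1$ gives $p_j\ge p_j^*-\|b_t\|_1$. Conversely, take the largest $\lambda\in\mathcal G$ with $\lambda\le Z_{n+j,t}$. The score has density at most $k$ and the grid spacing is at most $k^{-2}$, so $v(t,\lambda)\le p_j^*+1/k$. Hence
$$p_j\le p_j^*+1/k+\|b_t\|_1+2D^{\rm cal}(t,\lambda).$$
Treat $[\lambda,1)$ as a single block of depth $\ell_{\max}$. Then (10) gives $D^{\rm cal}\lesssim\sqrt{\kappa s/k}+s/k$, with $s=\log(Wk/\delta)$. This proves the claim if $s\le k$. If $s>k$, it follows from $|p_j-p_j^*|\le1$. ∎

### A.5 Proof of Theorem 6

Put
$$K=\lfloor M^{1/5}\rfloor,\qquad w=\frac1{4K},\qquad\gamma^2=\frac{\log K}{768\,\mu k}.$$
Below, $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in all other parameters. For $M_0$ large enough, we have $k=\min(m,n/W)$ and
$$16\mu K\le B,\qquad\gamma K\le w/4,\qquad\frac1{300}\sqrt{\frac{\log M}{\mu k}}\le\frac\gamma4.$$
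The second inequality uses $\mu k\ge K^5$, and the third uses $\log K\ge\frac16\log M$.

**Step 1: The construction.** Let $X=(U_0,U_1,\dots,U_K)$ have independent $\mathrm{Unif}(0,1)$ coordinates, and put $\iota=\mathbb 1\{U_0\le4\mu\}$. The event time takes values in $[K+1]$. The censoring time is independent of $(X,T)$. It equals $K+1$ with probability $1/W$, and $1/2$ otherwise. A calibration patient therefore reveals $(X,T)$ with probability $1/W$, and only $X$ otherwise.

For $t\in[K]$, let $c_t=1/4+(t-1)w$. Define $P_0$ by the conditional distribution function
$$F_0(t\mid X)=\begin{cases}c_t+wU_t,&\iota=1,\\ 3/4+U_0/4,&\iota=0.\end{cases}$$
This is non-decreasing in $t$. Set $\hat S=1-F_0$, extended as a step function. Then $B_t\le\max(16\mu K,4)\le B$. The best rule of mass $\mu$ selects $\{\iota=1,\,U_t\le1/4\}$, so $\rho^*(t,\mu)=c_t+w/8$.

Let $\sigma_h=1$ if $U_h\le1/2$, and $\sigma_h=-1$ otherwise. For $J\subseteq[K]$, define $P_J\in\mathcal P$ by
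$$F_J(t\mid X)=F_0(t\mid X)+\gamma\,\iota\sum_{h\in J}\sigma_h,\qquad t\in[K].$$
This only moves mass between $T=1$ and $T=K+1$. On $\{\iota=1\}$, these two conditional masses are at least $1/4$ and $1/2$ under $P_0$. They are at least $1/8$ and $1/4$ under every $P_J$.

Let $\mathcal A=\{t:|\mathcal F_t|\ge\mu m\}$, and let $\mathcal V$ be the event that $\mathrm{FDP}_t>\alpha_t$ for some $t$. Assume, for a contradiction, that
$$P_0(t\in\mathcal A)\ge1/2\qquad\text{for all }t\in[K].\tag{12}$$

**Step 2: A large selection at a perturbed horizon fails.** Suppose the test patients follow $P_J$, independently of the calibration data, whose law may be arbitrary. We claim that
$$\mathbb P(\mathcal V)\ge\mathbb P(\mathcal A\cap J\ne\emptyset)-o(1).\tag{13}$$

For $t\in J$, let $g_t=\{c_t+w/4-F_J(t\mid X)\}^+$. It is at most $w/2$, and it vanishes unless $\iota=1$ and $U_t\le1/2$. Put $y=\gamma(1+\sum_{h\in J\setminus\{t\}}\sigma_h)$. This variable is independent of $(U_0,U_t)$ and satisfies
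$$|y|\le w/4,\qquad\mathbb Ey=\gamma,\qquad\mathbb Ey^2\le\gamma^2K\le\gamma w/4.$$
Integrating over $U_t$ gives
$$\mathbb Eg_t=4\mu\,\frac{\mathbb E(w/4-y)^2}{2w}\le\mu\Big(\frac w8-\frac\gamma2\Big),\qquad\mathbb Eg_t^2\le\mu w^2.$$

By Chebyshev's inequality and a union bound, except with probability $64Kw^2/(\gamma^2\mu m)=o(1)$,
$$\frac1{\mu m}\sum_{j=1}^mg_t(X_{n+j})\le\frac w8-\frac{3\gamma}8\qquad\text{for all }t\in J.$$
Now use $F_J\ge c_t+w/4-g_t$. On this event, for each $t\in J$, every set of at least $\mu m$ test patients has average conditional event probability at least $\rho^*(t,\mu)+3\gamma/8$.

Condition on everything the method sees, including its internal randomness, and take the smallest $t\in\mathcal A\cap J$ if there is one. Then $\mathrm{FDP}_t$ has conditional variance at most $1/(4\mu m)$. It falls below its conditional mean by $\gamma/8$ or more with probability at most $16/(\gamma^2\mu m)=o(1)$. Since $\alpha_t\le\rho^*(t,\mu)+\gamma/4$, this proves (13).

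**Step 3: Likelihood ratios.** Let $f_J$ be the likelihood ratio of $P_J$ to $P_0$ for one pair $(X,T)$. Write $\pi_t=P_0(T=t\mid X)$. Then
$$f_J-1=\gamma\,\iota\sum_{h\in J}\sigma_h\Big(\frac{\mathbb 1\{T=1\}}{\pi_1}-\frac{\mathbb 1\{T=K+1\}}{\pi_{K+1}}\Big).$$
On $\{\iota=1\}$, each of $\pi_1$ and $\pi_{K+1}$ depends on a single coordinate. Hence $\mathbb E[\iota\,\sigma_h\sigma_{h'}(1/\pi_1+1/\pi_{K+1})]=0$ for $h\ne h'$, and
$$\mathbb E_0[f_Jf_{J'}]\le1+24\mu\gamma^2|J\cap J'|.\tag{14}$$
For a censored calibration observation, the second term is divided by $W$.

**Step 4: The case $k=m$.** Define a law $\bar P$ as follows. Draw the calibration data from $P_0$, draw $h$ uniformly from $[K]$, and draw the test patients from $P_{\{h\}}$. By (14), the $\chi^2$ divergence of $\bar P$ from $P_0$, for the data including the test outcomes, is at most
$$K^{-1}e^{24\mu m\gamma^2}=K^{-31/32}.$$

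Under $\bar P$, the data seen by the method have their $P_0$ law and are independent of $h$. So $\bar P(h\in\mathcal A)\ge1/2$ by (12), and $\bar P(\mathcal V)\ge1/2-o(1)$ by (13). It follows that $P_0(\mathcal V)\ge1/2-o(1)$. For large $M_0$, this contradicts validity.

**Step 5: The case $k=n/W$.** Include each $h\in[K]$ in $J$ independently with probability $\eta=K^{-3/4}$, and call this prior $\Pi$. Let $\bar P$ be the joint law obtained by then drawing all patients from $P_J$. Let $L_J>0$ be the likelihood ratio of $P_J$ to $P_0$ for the data seen by the method. It depends only on the calibration sample.

By (14), the $\chi^2$ divergence of the mixture from $P_0$, for these data, is at most
$$\big(1+\eta^2K^{1/32}\big)^K-1=o(1).$$
Assumption (12) gives $\mathbb E_0|\mathcal A|\ge K/2$, and hence $P_0(|\mathcal A|\ge K/4)\ge1/3$. Therefore
$$\bar P(|\mathcal A|\ge K/4)\ge1/3-o(1).\tag{15}$$

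It remains to show that a large $\mathcal A$ cannot avoid $J$. For $h\notin J$, the lower bounds on the masses in Step 1 give
$$\mathbb E_J\big[L_J/L_{J\cup\{h\}}\big]\le(1+48\mu\gamma^2/W)^n\le K^{1/16}.$$
Call $h\notin J$ *bad* if $L_{J\cup\{h\}}/L_J<K^{-1/8}$. By Markov's inequality, each $h$ is bad with probability at most $K^{-1/16}$. So there are more than $K/8$ bad indices with probability at most $8K^{-1/16}$.

A set that meets $\mathcal A$ in exactly one point can be written uniquely as $J\cup\{h\}$, with $J\cap\mathcal A=\emptyset$ and $h\in\mathcal A$. Also $\Pi(J\cup\{h\})\ge\eta\,\Pi(J)$. Therefore
$$1\ge\bar P(|J\cap\mathcal A|=1)=\mathbb E_0\sum_{J:\,J\cap\mathcal A=\emptyset}\ \sum_{h\in\mathcal A}\Pi(J\cup\{h\})\,L_{J\cup\{h\}}\ge\eta\,\bar{\mathbb E}\Big[\mathbb 1\{J\cap\mathcal A=\emptyset\}\sum_{h\in\mathcal A}\frac{L_{J\cup\{h\}}}{L_J}\Big].$$

Consider the event that $|\mathcal A|\ge K/4$, that $J\cap\mathcal A=\emptyset$, and that at most $K/8$ indices are bad. On this event the last sum is at least $K^{7/8}/8$, so the event has probability at most $8K^{-1/8}$. Together with (15), this gives
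$$\bar P(\mathcal A\cap J\ne\emptyset)\ge1/3-o(1).$$
By (13), $\bar P(\mathcal V)\ge1/3-o(1)$. For large $M_0$, some $P_J$ thus has $P_J(\mathcal V)>1/4$, a contradiction. ∎

### A.6 Auxiliary Results

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Sections 2.4 and 2.8). Let $\Sigma$ be a sum of independent centered variables, each bounded by $1$ in absolute value, with total variance at most $V$. Then
$$\mathbb Ee^{\pm y\Sigma}\le\exp\frac{Vy^2}{2(1-y/3)},\qquad0<y<3.$$
Any variable whose moment generating function is at most $c$ times this bound exceeds $\sqrt{2Vs}+s/3$ with probability at most $ce^{-s}$.

#### A.6.1 Concentration for monotone paths

**Lemma 7.** *Let $A_t$ be a non-decreasing $[0,1]$-valued process on an interval, with $a_t=\mathbb EA_t\le\nu_0\le1/2$. Let $\hat a_t$ be the average of $n$ i.i.d. copies, and put $u=s/n$ with $s>0$. For either sign,*
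$$\mathbb P\Big[\sup_t\pm(\hat a_t-a_t)>2\sqrt{\nu_0u}+u/3\Big]\le4e^{-s}.$$

*Proof.* By monotonicity, the supremum is determined by a countable set of times: the rationals, any endpoints, and the discontinuities of $a$. It is therefore enough to treat a finite set of times.

Let $V_1,\dots,V_n$ be uniform on $(0,1)$, independent of each other and of the paths, and put $\zeta_{i,t}=\mathbb 1\{V_i<A_{i,t}\}$. Each $\zeta_i$ is a non-decreasing $\{0,1\}$-valued process with mean $a_t$. Hence $(1-\zeta_{i,t})/(1-a_t)$ is a martingale in its own filtration. It follows that
$$\Sigma_t=\sum_{i=1}^n\frac{\zeta_{i,t}-a_t}{1-a_t}$$
is a martingale, to which we adjoin the initial value zero. At any fixed time, its summands are independent and bounded by $1$ in absolute value. Each has variance $a_t/(1-a_t)\le2\nu_0$.

Apply Jensen's inequality over the $V_i$, and then Doob's $L^2$ inequality to the submartingale $e^{\pm y\Sigma_t/2}$. This gives
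$$\mathbb E\exp\Big\{y\max_t\pm n(\hat a_t-a_t)\Big\}\le\mathbb E\max_te^{\pm y\Sigma_t}\le4\exp\frac{2n\nu_0y^2}{2(1-y/3)}.$$
The tail bound follows from Bernstein's inequality. ∎

#### A.6.2 Self-normalized concentration for unimodal paths

**Lemma 8.** *Let $g_t$ be a jointly measurable process on an interval, with unimodal paths taking values in $[0,W]$, where $W\ge1$. Let $p_t=\mathbb Eg_t$, and let $\hat p_t$ be the average of $n$ i.i.d. copies. Fix $\nu\in(0,1]$ and $s>0$, and put $u=Ws/n$. With probability at least $1-1170\,We^{-s}/\nu$,*
$$|\hat p_t-p_t|\le\sqrt{2(\hat p_t\wedge p_t)u}+2\sqrt{\nu u}+4u\qquad\text{for all }t.$$

*Proof.* Replacing $(g,\nu)$ by $(g/W,\nu/W)$ reduces the claim to $W=1$.

**Step 1: Monotone decomposition.** Put $A_t=\sup_{t'\le t}g_{t'}$ and $A'_t=A_t-g_t$. Both take values in $[0,1]$, and $A$ is non-decreasing. If $A'_t>0$, unimodality forces $g_{t'}\le g_t$ for all $t'>t$. So $A'$ is non-decreasing too.

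Let $\nu_0=\nu/32$. Partition time according to the value of $\lfloor(\mathbb EA_t+\mathbb EA'_t)/\nu_0\rfloor$. This gives at most $65/\nu$ deterministic intervals.

On one such interval, let $\underline A$ and $\underline A'$ be the infima of $A$ and $A'$, and put $\underline g=\underline A-\underline A'$. This is a limit of values of $g$, so $\underline g\in[0,1]$. On the interval,
$$g_t=\underline g+(A_t-\underline A)-(A'_t-\underline A').$$
The two increments are non-decreasing and $[0,1]$-valued, with means at most $\nu_0$. In particular, $\mathbb E\underline g\le p_t+\nu_0$.

**Step 2: Concentration.** Apply Bernstein's inequality to $\underline g$, and Lemma 7 to each increment, with both signs. Except with probability $18e^{-s}$, throughout the interval,
$$|\hat p_t-p_t|\le\sqrt{2(p_t+\nu_0)u}+4\sqrt{\nu_0u}+u\le\sqrt{2p_tu}+\omega,\qquad\omega:=\sqrt{\nu u}+u.$$
The second inequality uses $\sqrt2+4\le\sqrt{32}$. A union bound over the intervals gives failure probability at most $1170e^{-s}/\nu$.

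**Step 3: Self-normalization.** If $p_t\le\hat p_t$, the claim follows at once. Otherwise, Step 2 gives $(\sqrt{p_t}-\sqrt{u/2})^2\le\hat p_t+\omega+u/2$. Solving for $p_t$,
$$p_t\le\hat p_t+\omega+u+\sqrt{2u\hat p_t+2u\omega+u^2}\le\hat p_t+\sqrt{2u\hat p_t}+2\omega+2u.$$
Since $2\omega+2u=2\sqrt{\nu u}+4u$, the proof is complete. ∎
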